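\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Rates for Softmax Gating Gaussian\\ Mixture of Experts with Colliding Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known parameter estimation rates for softmax gating Gaussian mixture of experts concern one fixed true model, and their constants degenerate as two true experts approach each other. We prove an inverse bound that stays uniform when experts collide and weights vanish, and we determine the resulting minimax rates. Suppose that $k_0\ge2$ of the $k_*$ true experts are separated and have non-negligible weights, and that one of them is isolated from all other experts, which is automatic if $k_*<2k_0$. Let $m=k_*-k_0+1\ge2$. Then the gate slopes (up to translation), the expert slopes and the variances have minimax rate $n^{-1/(4m-2)}$, and the intercepts have minimax rate $n^{-1/(8m-4)}$. Maximum likelihood attains these rates up to logarithms. When $k<2k_0$ experts are fitted, we find the best exponent in the inverse bound for each of the four groups of parameters. For larger $k$, where no bound modulo translation can hold, we prove a bound modulo replication of the gates.
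\end{abstract}

\section{Introduction}

A mixture of experts \cite{jacobs} describes a heterogeneous regression problem by several simple regressions and a gate that weights them according to the covariate. Interpreting the fitted experts as subpopulations requires error bounds for their parameters. Such bounds matter most when some subpopulations are similar or rare, and this is the situation studied here.

For finite mixtures without covariates, rates at a fixed truth differ substantially from uniform rates. A strongly identifiable over-fitted mixture has the pointwise rate $n^{-1/4}$ \cite{chen,nguyen13}. In contrast, Heinrich and Kahn \cite{hk} showed that the minimax rate for $k$ components near a mixture of $k_0$ components is $n^{-1/(4(k-k_0)+2)}$. Wu and Yang \cite{wy} treated Gaussian location mixtures by comparing moments. With unknown variances, the pointwise rates are governed by a polynomial system of Ho and Nguyen \cite{hn}. Uniform rates for two components appear in \cite{hp,mh20}, and minimax rates for general location--scale mixtures are the subject of the recent preprint \cite{sep}.

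For mixtures of experts, Ho, Yang and Jordan \cite{hyj} obtained pointwise rates under covariate-free gates. Our starting point is the work of Nguyen, Nguyen and Ho \cite{nnh} on softmax gates. Their main result, Theorem~2, bounds the Hellinger distance from below by a Voronoi loss of the type introduced in \cite{mh22}. Its constant depends on the truth, all weights are bounded away from zero, and a cell with $j\ge2$ fitted experts carries an implicit exponent $\bar r(j)$. Merging procedures \cite{hai} and posterior contraction results \cite{bnhr} build on this approach. Zhang and Zhang \cite{zz} proved the conjectured value $\bar r(j)=2j$. They also showed that the Voronoi bound fails when every true expert can be duplicated, and they suggested passing to a quotient loss. Nguyen, Le, Rinaldo and Ho \cite{nlrh} made the dependence on separation explicit in upper bounds for expert functions, assuming a known common variance and a known number of experts. These works do not determine the minimax rates for the gates and the experts when true experts may collide.

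\textbf{Problem setting:} We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)\in\R^d\times\R$. The law of $X$ is fixed, has bounded support, and has a nonzero absolutely continuous part. The conditional density of $Y$ is $g_{G_*}$, where
\begin{equation}\label{eq:model}
g_G(y|x)=\frac{\sum_i w_ie^{\beta_i^\top x}f(y|a_i^\top x+b_i,\sigma_i)}{\sum_i w_ie^{\beta_i^\top x}},
\qquad G=\sum_i w_i\delta_{(\beta_i,a_i,b_i,\sigma_i)},
\end{equation}
and $f(\cdot|\mu,\sigma)$ is the normal density with mean $\mu$ and variance $\sigma$. We call $\beta_i$ the \emph{gate slope} and $(a_i,b_i,\sigma_i)$ the \emph{expert} of atom $i$. The atoms lie in a compact set $\Theta\subset\R^{2d+1}\times(0,\infty)$. The weights $w_i$ are the exponentials of the gate biases, normalized to sum to one, and they may be arbitrarily small. Let $\cO_k$ be the set of such measures with at most $k$ atoms.

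Fix an integer $k_0\ge1$ and a number $\kappa>0$. We use two subclasses of $\cO_k$.
\begin{itemize}
\item $\cC_k$ consists of the measures having $k_0$ \emph{principal} atoms, with weights at least $\kappa$ and with experts at mutual distance at least $\kappa$. The remaining atoms are unrestricted.
\item $\cA_k\subset\cC_k$ requires in addition that the expert of one principal atom, the \emph{anchor}, be at distance at least $\kappa/2$ from the expert of every other atom.
\end{itemize}
The open balls of radius $\kappa/2$ about the principal experts are disjoint. Hence $\cA_k=\cC_k$ whenever $k<2k_0$. Throughout, $k\ge k_*\ge k_0$, the truth has at most $k_*$ atoms, and
\begin{equation}\label{eq:exponents}
m=k_*-k_0+1,\qquad M=k-k_0+1,\qquad r=M+m-1,\qquad s=\min\{r,2m\}.
\end{equation}
Thus up to $m$ true experts may collide. A fixed truth with distinct experts, as in \cite{nnh}, is the case $m=1$ with $\kappa$ small.

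\textbf{Maximum likelihood estimation.} The MLE $\widehat G_n$ maximizes $\sum_i\log g_G(Y_i|X_i)$ over $\cO_k$. The model is \emph{exact-fitted} if $k=k_*$ and \emph{over-fitted} if $k>k_*$. Write $G^v$ for the marginal of $G$ in the coordinate $v$, and $W_p$ for the Wasserstein distance. We measure the errors of the four groups of parameters by
\[
\cL_v(G,G')=W_1(G^v,G'^v)\quad(v=a,b,\sigma),\qquad
\cL_\beta(G,G')=\inf_{\tau\in\R^d}W_1(G^\beta,G'^\beta*\delta_\tau).
\]
The infimum is needed because a common shift of the gate slopes does not change \eqref{eq:model}.

\textbf{Challenges from colliding experts:} Three difficulties arise once the truth is allowed to move.

\textbf{(i)} Fitted and true atoms can cluster at several scales at once, so there is no fixed point about which to expand the density.

\textbf{(ii)} The two densities have different softmax denominators. Clearing them produces $2kk_*$ terms, whereas the correct exponents are linear in $k$ and $k_*$.

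\textbf{(iii)} The scaling behind the polynomial system of \cite{nnh} treats gate slopes like intercepts. It therefore cannot detect that gate slopes are estimated much faster.

\textbf{Main contributions:} Our results are as follows; Table~\ref{tab} lists the rates.

\textbf{1. Exact-fitted settings:} We determine, up to constants, the minimax risk over $\cA_{k_*}$ for all four losses (Theorem~\ref{thm:exact}). Over $\cC_{k_*}$, the gate slopes can be estimated uniformly consistently if and only if $k_*<2k_0$.

\textbf{2. Over-fitted settings:} We prove an inverse bound with explicit exponents, no lower bound on the non-principal weights, and one constant for all of $\cA_{k_*}$ (Theorem~\ref{thm:over}). It holds modulo translation for $k<2k_0$, and modulo replication for every $k$. Its case $m=1$ contains the bound of \cite[Theorem~2]{nnh} in the whole range $k<2k_*$ left open by the counterexample of \cite{zz}. For $k<2k_0$, none of the four resulting exponents can be lowered (Theorem~\ref{thm:sharp}).

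\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Setting} & $\beta,\ a$ & $\sigma$ & $b$\\
\hline
Exact-fitted, $m\ge2$ (minimax) & $n^{-1/(4m-2)}$ & $n^{-1/(4m-2)}$ & $n^{-1/(8m-4)}$\\
\hline
Over-fitted, $k<2k_0$ (MLE) & $n^{-1/(4m)}$ & $n^{-1/(2(M+m-1))}$ & $n^{-1/(4(M+m-1))}$\\
\hline
\end{tabular}
\caption{Uniform rates over $\cA_{k_*}$. The first row is exact up to constants. The second gives upper bounds, up to logarithms, that come from inverse bounds with optimal exponents.}
\label{tab}
\end{table}

\textbf{Practical implication:} Knowing the number of experts does not guarantee root-$n$ accuracy. If two experts may be close, no method estimates their gate slopes uniformly faster than $n^{-1/6}$, or their intercepts faster than $n^{-1/12}$. On the other hand, while $k<2k_0$, surplus experts raise the exponent for the slopes only from $2m-1$ to $2m$.

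\textbf{Organization:} Section~\ref{sec:background} treats identifiability and density estimation. Section~\ref{sec:rates} states the main results and outlines the argument, and Section~\ref{sec:discussion} lists what remains open. The appendices contain the proofs.

\textbf{Notation:} We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $|\mu|$ for the mass of a measure. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $k,\kappa,\Theta$ and the law of $X$. With $h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$, let $\hh(G,G')$ and $\HH(G,G')$ be the $L^1$ and $L^2$ norms of the random variable $h(g_G(\cdot|X),g_{G'}(\cdot|X))$. Thus $\hh\le\HH$.

\section{Background}\label{sec:background}

Translation is one instance of a larger symmetry. For a probability measure $\rho=\sum_l\rho_l\delta_{u_l}$ on $\R^d$, define the \emph{replication}
\[
\rho\star G=\sum_{i,l}w_i\rho_l\,\delta_{(\beta_i+u_l,a_i,b_i,\sigma_i)}.
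\]
The following observation is due to Zhang and Zhang \cite{zz}, who used a two-point $\rho$.

\begin{proposition}[Replication invariance]\label{prop:rep}
For all $G$ and $\rho$, we have $g_{\rho\star G}=g_G$.
\end{proposition}

Indeed, the numerator and the denominator in \eqref{eq:model} are both multiplied by $\widehat\rho(x)=\int e^{u^\top x}d\rho(u)$. A point mass $\rho$ gives a translation.

Next we need estimators whose densities converge uniformly. To avoid logarithms in the minimax rates, we also use the moment discrepancy
\[
\Delta_L(G,G')=\max_{|\alpha|\le L,\ q\le L}\big|\E_G[X^\alpha Y^q]-\E_{G'}[X^\alpha Y^q]\big|.
\]

\begin{proposition}[Uniform density and moment estimation]\label{prop:density}
Fix $L$ and let $n\ge2$.
\begin{itemize}
\item[(a)] $\Delta_L(G,G')\lesssim\hh(G,G')$ for $G,G'\in\cO_k$.
\item[(b)] For each $G_*\in\cO_k$, with probability at least $1-1/n$, every $G\in\cO_k$ whose likelihood is at least that of $G_*$ satisfies $\HH(G,G_*)\lesssim(\log n/n)^{1/2}$.
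\item[(c)] For each nonempty $\mathcal G\subset\cO_k$ there is an estimator $\widetilde G_n\in\mathcal G$ with $\sup_{G_*\in\mathcal G}\E\,\Delta_L(\widetilde G_n,G_*)\lesssim n^{-1/2}$.
\end{itemize}
The constants in (a) and (c) may depend on $L$.
\end{proposition}

The proof, which is standard, is given in Appendix~\ref{app:density}.

\textbf{From moments to parameters:} It now suffices to bound the parameter losses by powers of $\Delta_L$ for one fixed $L$. Such bounds apply both to the MLE and to $\widetilde G_n$.

\section{Uniform Convergence Rates}\label{sec:rates}

We first state the minimax rates, and then the inverse bound from which they follow. For the lower bounds, call $G_0$ \emph{regular} if it has exactly $k_0\ge2$ atoms, all interior to $\Theta$, with weights at least $k\kappa$ and with experts at mutual distance greater than $\kappa$. Any measure with $k_0\ge2$ interior atoms and distinct experts is regular once $\kappa$ is small. Constants in lower bounds may depend on $G_0$.

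\subsection{Exact-fitted Settings}

\begin{theorem}\label{thm:exact}
Let $k=k_*>k_0\ge2$, and suppose that a regular $G_0$ exists. Put $p_\beta=p_a=p_\sigma=2m-1$ and $p_b=4m-2$.
\begin{itemize}
\item[(a)] For $v\in\{\beta,a,b,\sigma\}$,
\[
\inf_{\overline G_n}\ \sup_{G_*\in\cA_{k_*}}\E\,\cL_v(\overline G_n,G_*)\asymp n^{-1/(2p_v)},
\]
where the infimum is over all estimators. For large $n$, the lower bound holds with the supremum restricted to any fixed $W_1$-neighborhood of $G_0$.
\item[(b)] The MLE satisfies $\sup_{G_*\in\cA_{k_*}}\E\,\cL_v(\widehat G_n,G_*)\lesssim(\log n/n)^{1/(2p_v)}$ for $v=a,b,\sigma$, and also for $v=\beta$ if $k_*<2k_0$. The maximizer of the likelihood over $\cA_{k_*}$ satisfies all four bounds for every $k_*$.
\item[(c)] Over $\cC_{k_*}$, the minimax rates for $b$ and $\sigma$ are those in (a). If $k_*\ge2k_0$, the minimax risk for $\beta$ over $\cC_{k_*}$ is bounded away from zero.
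\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Part (c) shows that the anchor cannot simply be dropped when the gates are to be estimated.

\subsection{Over-fitted Settings}

When true experts collide, their Voronoi cells are unstable, and mass must be allowed to move between them. We therefore use coarser groups. Given $G$ and $G'$, pool their experts and join two of them if their distance is less than $\kappa/(4k)$. The connected components are called \emph{blocks}. For a block $B$, let $G_B$ and $G'_B$ be the restrictions to the atoms whose experts lie in $B$.

For finite measures $\mu,\nu$ and a cost $c\ge0$, put
\[
T_c(\mu,\nu)=\big||\mu|-|\nu|\big|+\min_\pi\int c\,d\pi,
\]
where $\pi$ has mass $\min\{|\mu|,|\nu|\}$ and marginals dominated by $\mu$ and $\nu$. If $\mu$ and $\nu$ have $N_+\ge1$ and $N_-\ge1$ atoms, define
\begin{equation}\label{eq:local-exponents}
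r_0=N_++N_--1,\qquad s_0=\min\{r_0,2N_+,2N_-\},\qquad
q_0=\begin{cases}1,&r_0=1,\\ 2r_0,&r_0\ge2.\end{cases}
\end{equation}
Let $\mathcal T(\mu,\nu)=T_{c_1}(\mu,\nu)+T_{c_2}(\mu,\nu)$, with
\[
c_1=\|(\beta-\beta',b-b')\|^{q_0}+\|(a-a',\sigma-\sigma')\|^{r_0},\qquad
c_2=\|(\beta-\beta',a-a')\|^{s_0}.
\]
If one measure is zero, only the mass terms remain. Our loss is
\[
\cD(G,G')=\sum_B\mathcal T(G_B,G'_B).
\]
The first cost matches whole atoms. The second gives a sharper comparison of the slopes.

\begin{theorem}\label{thm:over}
There is an integer $L$, depending only on $k$, $\Theta$ and the law of $X$, with the following property. For all $G_*\in\cA_{k_*}$ and $G\in\cO_k$, there is a probability measure $\rho$ with at most $M$ atoms, all of norm at most $\operatorname{diam}\Theta$, such that
\begin{equation}\label{eq:main}
\cD(G,\rho\star G_*)\lesssim\Delta_L(G,G_*)\lesssim\hh(G,G_*).
\end{equation}
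If $k<2k_0$ or $G\in\cA_k$, then $\rho$ can be taken to be a point mass.
\end{theorem}

\begin{corollary}\label{cor}
Let $G\in\cO_k$ and $G_*\in\cC_{k_*}$. Write $\eps=\Delta_L(G,G_*)$ and $\cL_v=\cL_v(G,G_*)$.
\begin{itemize}
\item[(a)] We always have $\cL_b^{2r}+\cL_\sigma^{r}\lesssim\eps$.
\item[(b)] If $G_*\in\cA_{k_*}$, then $\cL_a^{2M-1}\lesssim\eps$.
\item[(c)] If $k<2k_0$, or if $G_*\in\cA_{k_*}$ and $G\in\cA_k$, then $\cL_\beta^{s}+\cL_a^{s}\lesssim\eps$.
\end{itemize}
\end{corollary}

Both results include the case $k=k_*$ and are proved in Appendix~\ref{app:over}. Their sharpness rests on a two-sided version of the polynomial system of \cite{hn}, in which the truth also has several atoms.

\begin{lemma}\label{lem:match}
Let $M\ge m\ge1$ and $M\ge2$. There are probability measures $P,P'$ on $\R^2$, with at most $M$ and $m$ atoms respectively, such that
\[
\int e^{bt+\sigma t^2/2}\,d(P-P')(b,\sigma)=O\big(t^{2(M+m-1)}\big)\qquad(t\to0),
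\]
while both their $b$-marginals and their $\sigma$-marginals differ.
\end{lemma}

\begin{theorem}\label{thm:sharp}
Let $M\ge2$ and let $G_0$ be regular. Put $p_\beta=p_a=s$, $p_\sigma=r$ and $p_b=2r$. For each $v\in\{\beta,a,b,\sigma\}$ and all small $\eta>0$, there are $G\in\cA_k$ and $G_*\in\cA_{k_*}$ with
\[
\cL_v(G,G_*)\asymp\eta,\qquad \HH(G,G_*)\lesssim\eta^{p_v}.
\]
Both measures tend to $G_0$ as $\eta\to0$, and their weights do not depend on $\eta$.
\end{theorem}

Lemma~\ref{lem:match} is proved in Appendix~\ref{app:match} and Theorem~\ref{thm:sharp} in Appendix~\ref{app:sharp}. We add three remarks.

\textbf{(i) Rates of individual parameters:} Corollary~\ref{cor} and Proposition~\ref{prop:density} give the second row of Table~\ref{tab}. By Theorem~\ref{thm:sharp}, the exponents in parts (a) and (c) of the corollary are optimal, even for weights that stay bounded below. For $k>k_*$, this is a statement about the inverse bound; we do not claim a matching lower bound for the risk of the MLE.

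\textbf{(ii) Comparison with the Voronoi bound:} Take $m=1$ and bound the fitted weights below, as in \cite{nnh}. When $\hh(G,G_*)$ is small, each block contains exactly one true expert, so the blocks are the Voronoi cells of the experts. The $c_1$-terms of $\cD$ then equal, up to constant factors, the loss $\cD_2$ of \cite{nnh} formed with these cells and with $\bar r(j)=2j$, evaluated at the translation $\rho$. Hence that bound holds for $k<2k_*$, and Proposition~\ref{prop:rep} shows that this range cannot be enlarged. Beyond it, \eqref{eq:main} supplies a quotient bound of the kind suggested in \cite{zz}.

\textbf{(iii) Comparison with covariate-free mixtures:} The exponents for $b$ and $\sigma$ come from the location--scale structure alone. We claim no priority for what our lemmas say about Gaussian mixtures without covariates, for which see \cite{hp,sep}. The results specific to the softmax model are the removal of the denominator without loss in the exponents, and the sharp rates for $\beta$ and $a$. In the exact-fitted case, both kinds of slopes attain the Heinrich--Kahn rate of a strongly identifiable mixture, although the model is not strongly identifiable.

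\subsection{Proof Sketch}

For a finite measure $\mu$ on $\R^{2d+2}$, put
\[
F_\mu(x,t)=\int\exp\big(\beta^\top x+(a^\top x+b)t+\sigma t^2/2\big)\,d\mu.
\]
Under $G$, the conditional moment generating function of $Y$ is $F_G(x,t)/F_G(x,0)$.

\textbf{Separating the blocks:} A sum of $N$ exponentials of quadratics is controlled by its derivatives of order at most $2N-2$ at one point, however its terms cluster. It follows that separated groups of terms cannot cancel. On each block we obtain $F_{G_B}\approx R\,F_{G_{*B}}$, where $R(x)$ is the ratio of the two denominators.

\textbf{Removing the denominator:} The anchor block shows that $R\approx\widehat\rho$ for a probability measure $\rho$. If some block of non-negligible mass contains only one fitted atom, positivity forces the variance of $\rho$ to be $O(\eps)$. Then $\rho$ can be replaced by a point mass, with an error that is still linear in $\eps$.

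\textbf{Within a block:} Repeated rescaling and splitting gives the bound for $c_1$. For $c_2$ we fix $t$, so that $F_\mu(\cdot,t)$ is the Laplace transform of a measure with atoms $\beta_i+ta_i$. The intercepts and variances now affect only the weights. Polynomial interpolation gives the desired estimate for many values of $t$, and we transfer it to $t=0$.

\section{Discussion}\label{sec:discussion}

We have made the inverse bound for softmax gating Gaussian mixture of experts uniform in the truth and identified the minimax rate of each group of parameters. Several questions remain.

First, for $k_*\ge2k_0$ and a truth with no anchor, we have settled the problem for $\beta$, $b$ and $\sigma$, but not for $a$. The lower bound $n^{-1/(4m-2)}$ still applies, and we do not know whether it is attained.

Second, the costs $c_1$ and $c_2$ use separate couplings. We do not know whether a single coupling achieves all four optimal exponents. Nor do we claim that the exponents modulo replication are optimal when $k>k_*$.

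Finally, our constants come from compactness arguments and are not explicit in $k$ or $d$. The estimator that avoids logarithms uses the law of $X$, while the MLE does not. We have not addressed the computation of either.

\appendix

\section{Proofs of Main Results}

A \emph{Gaussian sum with $N$ terms} is a function $\Phi=\sum_{i=1}^Nc_ie^{Q_i}$ on a Euclidean space. Here the $c_i$ are arbitrary real numbers, and the $Q_i$ are real polynomials of degree at most two, with no constant term and with coefficients bounded by a fixed number $K$. We write $\Phi_I=\sum_{i\in I}c_ie^{Q_i}$ and, for any smooth function,
\[
|\Phi|_{q,z}=\max_{|\alpha|\le q}|\partial^\alpha\Phi(z)|,\qquad |\Phi|_q=|\Phi|_{q,0}.
\]
Leibniz's rule gives $|\Phi\Psi|_q\lesssim|\Phi|_q|\Psi|_q$. The next three lemmas are proved in Appendix~\ref{app:aux}. Their constants may depend on $N$, $K$, $q$, the dimension and the quantities described as fixed, but not otherwise on the $c_i$ or the $Q_i$.

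\begin{lemma}\label{lem:jet}
For every $q$ and all $z,z'$ in a fixed ball, $|\Phi|_{q,z}\lesssim|\Phi|_{2N-2,z'}$.
\end{lemma}

\begin{lemma}\label{lem:split}
Fix $\eta>0$. If the coefficient vectors of $Q_i$ and $Q_j$ are at distance at least $\eta$ whenever $i\in I$ and $j\notin I$, then $|\Phi_I|_q\lesssim|\Phi|_{2N-2}$ for every $q$.
\end{lemma}

\begin{lemma}\label{lem:transport}
Let $\mu,\nu$ be finite positive measures on a fixed bounded subset of $\R^{2d+2}$, with $N_+$ and $N_-$ atoms, and let $N=N_++N_-\ge1$. Then $\mathcal T(\mu,\nu)\lesssim|F_\mu-F_\nu|_{2N-2}$.
\end{lemma}

\subsection{Proofs of Theorem~\ref{thm:over} and Corollary~\ref{cor}}\label{app:over}

The second inequality in \eqref{eq:main} is Proposition~\ref{prop:density}(a). For the first, put
\[
Z(x)=F_G(x,0),\qquad Z_*(x)=F_{G_*}(x,0),\qquad R=Z/Z_*,\qquad S=F_GZ_*-F_{G_*}Z.
\]
Then $S$ is a Gaussian sum in $(x,t)$ with at most $2k^2$ terms. Steps 1 and 2 below assume only that $G_*\in\cC_{k_*}$.

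\textbf{Step 1: From moments to derivatives.} We show that, for a suitable $L$,
\begin{equation}\label{eq:S}
|S|_{4k^2}\lesssim\eps:=\Delta_L(G,G_*).
\end{equation}
For $q\le4k^2$, let
\[
S_q(x)=\partial_t^qS(x,0)=Z(x)Z_*(x)\int y^q\,(g_G-g_{G_*})(y|x)\,dy.
\]
It suffices to find, for each such $q$, an integer $L\ge q$ such that all $G,G_*\in\cO_k$ satisfy
\begin{equation}\label{eq:finite}
|S_q|_{4k^2}\le L\max_{|\alpha|\le L}\left|\E\,\frac{X^\alpha S_q(X)}{Z(X)Z_*(X)}\right|.
\end{equation}
Indeed, the maximum is at most $\Delta_L(G,G_*)$, and \eqref{eq:finite} persists when $L$ increases.

Pad both measures to $k$ atoms with zero weights. The function $S_q$ is a sum of the exponentials $e^{(\beta_i+\beta_j^*)^\top x}$ times polynomials of degree at most $q$. For each $l\in[d]$, it is therefore annihilated by
\[
\prod_{i,j\in[k]}(\partial_{x_l}-\beta_{il}-\beta^*_{jl})^{q+1},
\]
a monic operator of order $J=k^2(q+1)$. For $0\le p<J$, let $\varphi_{l,p}$ solve the corresponding ordinary differential equation with $\varphi_{l,p}^{(p')}(0)=\mathbf 1\{p=p'\}$ for $0\le p'<J$. Expanding in one variable at a time gives
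\[
S_q(x)=\sum_{\alpha\in\{0,\dots,J-1\}^d}\partial^\alpha S_q(0)\prod_{l=1}^d\varphi_{l,\alpha_l}(x_l).
\]
The functions $\varphi_{l,p}$ are entire. They and their derivatives depend continuously on the gate slopes, locally uniformly in $x_l$. In particular, $|S_q|_{4k^2}\lesssim A$, where $A$ is the largest $|\partial^\alpha S_q(0)|$ in this expansion.

Suppose that \eqref{eq:finite} fails for every $L\ge q$, and choose a violating pair for each $L$. Along a subsequence, all parameters and all the ratios $\partial^\alpha S_q(0)/A$ converge. Then $S_q/A$ converges locally uniformly to a nonzero entire function $V$, and $ZZ_*$ converges to a positive continuous function $U$. Moreover, $\E[X^\alpha V(X)/U(X)]=0$ for every $\alpha$. Since $X$ is bounded, polynomial approximation gives $V(X)=0$ almost surely. This is impossible, because the zero set of $V$ is Lebesgue null. Hence \eqref{eq:S} holds.

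\textbf{Step 2: Separating the blocks.} We have
\[
S=\sum_B\big(F_{G_B}Z_*-F_{G_{*B}}Z\big).
\]
Multiplication by $Z$ or $Z_*$ changes only the gate slopes in the exponents, and experts in different blocks are at distance at least $\kappa/(4k)$. So Lemma~\ref{lem:split} applies to each summand. Since $Z_*(0)=1$, we also have $|1/Z_*|_q\lesssim1$. Consequently,
\begin{equation}\label{eq:block}
|F_{G_B}-R\,F_{G_{*B}}|_q\lesssim\eps\qquad\text{for every block $B$ and every fixed $q$.}
\end{equation}
As $R(0)=1$, this includes
\begin{equation}\label{eq:mass}
\big||G_B|-|G_{*B}|\big|\lesssim\eps.
\end{equation}

All our losses are bounded. We may therefore assume that $\eps$ is below a small constant, taking $\rho=\delta_0$ otherwise. There are at most $2k$ pooled experts, so every block has diameter less than $\kappa/2$. The principal experts of $G_*$ thus lie in $k_0$ different blocks, which we call principal. By \eqref{eq:mass}, each principal block contains an atom of $G$. It follows that every block contains at most $M$ atoms of $G$ and at most $m$ atoms of $G_*$.

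\textbf{Step 3: Identifying the denominator.} Now let $G_*\in\cA_{k_*}$. Suppose that its anchor has weight $w_1^*$ and gate slope $\beta_1^*$, and lies in the block $B_1$. It is the only atom of $G_*$ in that block. By \eqref{eq:mass}, $W=|G_{B_1}|$ satisfies $|W-w_1^*|\lesssim\eps$ and $W\ge\kappa/2$. Define
\[
\rho=\frac1W\sum_{i}w_i\delta_{\beta_i-\beta_1^*},
\]
where the sum is over the atoms of $G_{B_1}$. Setting $B=B_1$ and $t=0$ in \eqref{eq:block}, and multiplying by $e^{-(\beta_1^*)^\top x}$, we get $|W\widehat\rho-w_1^*R|_q\lesssim\eps$. Hence $|\widehat\rho-R|_q\lesssim\eps$. Since $\widehat\rho\,F_{G_{*B}}=F_{(\rho\star G_*)_B}$, we obtain
\begin{equation}\label{eq:linear}
|F_{G_B}-F_{(\rho\star G_*)_B}|_q\lesssim\eps\qquad\text{for every $B$ and every fixed $q$.}
\end{equation}
Replication does not change the set of experts, so it does not change the blocks. Applying Lemma~\ref{lem:transport} in each block proves \eqref{eq:main}.

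\textbf{Step 4: Reduction to a translation.} Suppose that $k<2k_0$ or $G\in\cA_k$. Then some block $B'$ contains exactly one atom of $G$ and has $|G_{*B'}|\ge\kappa/2$. In the first case, one of the principal blocks has this property. In the second, take the block of the anchor of $G$ and use \eqref{eq:mass}.

Let this atom have weight $w'$ and gate slope $\beta'$. Set $B=B'$ and $t=0$ in \eqref{eq:linear} and multiply by $e^{-\beta'^\top x}$. The first function becomes the constant $w'$. Taking the Laplacian at $x=0$ therefore yields
\[
\iint\|u+\beta-\beta'\|^2\,d\rho(u)\,dG_{*B'}(\beta,a,b,\sigma)\lesssim\eps.
\]
Let $\tau$ be the mean of $\rho$. The inner integral is at least $\int\|u-\tau\|^2d\rho$, so this variance is $O(\eps)$. The first centered moments of $\rho$ vanish. As $\rho$ has bounded support, each centered moment of higher order is $O(\eps)$. Thus $|\widehat\rho-e^{\tau^\top x}|_q\lesssim\eps$, and \eqref{eq:linear} holds with $\delta_\tau$ in place of $\rho$. Lemma~\ref{lem:transport} completes the proof of Theorem~\ref{thm:over}. \qed

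\medskip
\emph{Proof of Corollary~\ref{cor}.} Suppose that in every block some coordinates can be transported at cost $O(\eps)$, with an exponent at most $p$. Add these partial couplings, and couple the remaining mass arbitrarily; by \eqref{eq:mass}, that mass is $O(\eps)$. Since distances are bounded, the corresponding marginals satisfy $W_1^p\le W_p^p\lesssim\eps$. It remains to bound the exponents.

For (a), set $x=0$ in \eqref{eq:block}. Apply Lemma~\ref{lem:transport} to the images of $G_B$ and $G_{*B}$ under $(\beta,a,b,\sigma)\mapsto(0,0,b,\sigma)$. They have at most $M$ and $m$ atoms, so $r_0\le r$ and $q_0\le2r$.

For (c), $G_*\in\cA_{k_*}$ in both cases. Use Theorem~\ref{thm:over} with a point mass, for which $s_0\le s$ in every block.

For (b), use the measure $\rho$ of Step 3, and note that $(\rho\star G_*)^a=G_*^a$. Let $j\le M$ be the number of atoms of $G_{B_1}$, so that $\rho$ has at most $j$ atoms. In $B_1$ we have $s_0\le2j-1\le2M-1$. If $j=1$, every other block has $s_0\le M+m-1\le2M-1$. If $j\ge2$, every other block has at most $k-j-(k_0-2)\le M-1$ atoms of $G$, and hence $s_0\le2M-2$. \qed

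\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\textbf{Step 1: Construction.} Let $\xi$ and $\xi'$ put mass $2^{1-s}\binom sj$ on the even and the odd integers $j\in[0,s]$, respectively. These are distinct probability measures with the same moments through order $s-1$. They have $\lfloor s/2\rfloor+1\le M$ and $\lceil s/2\rceil\le m$ atoms. Since $s\ge2$, their means agree.

Choose an atom $(\beta^0,a^0,b^0,\sigma^0)$ of $G_0$, of weight $w^0$, and a unit vector $e\in\R^d$. We obtain $G^\delta$ and $G_*^\delta$ by distributing the weight $w^0$ in one of three ways.
\begin{itemize}
\item For $v=\beta$, use the atoms $(\beta^0+\delta ue,a^0,b^0,\sigma^0)$, with $u\sim\xi$ for $G^\delta$ and $u\sim\xi'$ for $G_*^\delta$.
\item For $v=a$, use $(\beta^0,a^0+\delta ue,b^0,\sigma^0)$ with the same two laws.
\item For $v=b,\sigma$, use $(\beta^0,a^0,b^0+\delta b,\sigma^0+\delta^2\sigma)$, with $(b,\sigma)$ distributed as $P$ and $P'$ from Lemma~\ref{lem:match}.
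\end{itemize}
The heaviest new atom has weight at least $w^0/k\ge\kappa$. For small $\delta$, any unchanged atom is an anchor. Hence $G^\delta\in\cA_k$ and $G_*^\delta\in\cA_{k_*}$.

\textbf{Step 2: The losses.} By duality, $W_1$ depends only on the difference of its arguments. In the respective constructions, therefore, $\cL_a\asymp\delta$, $\cL_b\asymp\delta$ and $\cL_\sigma\asymp\delta^2$. In the first construction, the gate marginals $\mu,\nu$ have equal means and $W_1(\mu,\nu)\asymp\delta$. For every $\tau$,
\[
W_1(\mu,\nu*\delta_\tau)\ge\max\{\|\tau\|,\ W_1(\mu,\nu)-\|\tau\|\}\ge\tfrac12W_1(\mu,\nu).
\]
Thus $\cL_\beta\asymp\delta$.

\textbf{Step 3: The densities.} Let $p=s$ in the first two constructions and $p=2r$ in the third. The two numerators in \eqref{eq:model} have the same $\delta$-derivatives at zero through order $p-1$, and so do the two denominators. In the first two constructions, this follows from the matching moments. In the third, it follows from Lemma~\ref{lem:match} and the heat equation, which gives
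\[
\partial_\delta^l f(y|\mu+\delta b,\sigma^0+\delta^2\sigma)\big|_{\delta=0}
=\partial_t^le^{bt+\sigma t^2/2}\big|_{t=0}\cdot\partial_\mu^lf(y|\mu,\sigma^0).
\]
So the two densities have the same derivatives through order $p-1$.

Let $\bar\sigma$ be the largest variance in $G_0$. For small $\delta$, the largest variance in either measure lies in $(0.9\bar\sigma,1.1\bar\sigma)$. Taylor's theorem and Gaussian tail bounds then give, uniformly over the support of $X$,
\[
|g_{G^\delta}-g_{G_*^\delta}|(y|x)\lesssim\delta^pe^{-2y^2/(5\bar\sigma)},\qquad
g_{G_*^\delta}(y|x)\gtrsim e^{-2y^2/(3\bar\sigma)}.
\]
Since $4/5>2/3$, the $\chi^2$-divergence is $O(\delta^{2p})$, and so $\HH\lesssim\delta^p$. Take $\eta=\delta^2$ for $v=\sigma$, and $\eta=\delta$ otherwise. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Here $M=m$ and $r=s=2m-1$, so the exponents $p_v$ in Theorems~\ref{thm:exact} and~\ref{thm:sharp} agree.

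\textbf{Upper bounds.} Apply Proposition~\ref{prop:density}(c) with $\mathcal G=\cA_{k_*}$. Corollary~\ref{cor} and Jensen's inequality give
\[
\E\,\cL_v(\widetilde G_n,G_*)\lesssim\big(\E\,\Delta_L(\widetilde G_n,G_*)\big)^{1/p_v}\lesssim n^{-1/(2p_v)}.
\]
For $v=b,\sigma$, the same argument applies with $\mathcal G=\cC_{k_*}$. The classes $\cO_{k_*}$ and $\cA_{k_*}$ are weakly compact, so both likelihood maximizers exist, and each has likelihood at least that of $G_*$. Part (b) follows from Proposition~\ref{prop:density}(a,b) and Corollary~\ref{cor}, because the losses are bounded on the exceptional event.

\textbf{Lower bounds.} Take the pair from Theorem~\ref{thm:sharp} with $\eta=cn^{-1/(2p_v)}$. For small $c$, the two laws of the sample are at total variation distance at most $(2n\HH^2)^{1/2}\le1/2$. Each $\cL_v$ is a pseudometric. Le Cam's two-point inequality therefore bounds the minimax risk below by a constant times $\eta$. Both measures tend to $G_0$, which proves the local statement.

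Finally, suppose that $k_*\ge2k_0$, and let $\rho=(\delta_u+\delta_{-u})/2$ for a small fixed $u\ne0$. Both $G_0$ and $\rho\star G_0$ belong to $\cC_{k_*}$, and they have the same density. Their gate marginals have different covariance matrices, so $\cL_\beta(G_0,\rho\star G_0)>0$. Every estimator has risk at least half this number at one of the two measures. \qed

\section{Proofs of Auxiliary Results}\label{app:aux}

For exponents $Q,Q'$, let $\ell$ and $\ell'$ be the coefficient vectors of the linear and the quadratic part of $Q-Q'$, and put
\[
\varrho(Q,Q')=\|\ell\|+\|\ell'\|^{1/2}.
\]
This is a metric, and the substitution $z\mapsto z/\delta$ divides it by $\delta$.

\subsection{Proof of Lemma~\ref{lem:jet}}

We use the following result of Kalai, Moitra and Valiant \cite[Proposition~7]{kmv}: a nontrivial linear combination of $N$ univariate normal densities with distinct variances has at most $2N-2$ zeros. By perturbing the variances, any combination of $N$ normal densities has at most $2N-2$ sign changes. This fact is applied to exact moment matching in \cite{zz}, after the variance shift used below. The use of Hilbert's basis theorem for moments follows \cite{bs}.

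\textbf{One variable, $z=z'=0$.} Write $Q_i(t)=b_it+\sigma_it^2/2$. Multiplying $\Phi$ by a fixed $e^{Ct^2}$ changes each $|\Phi|_q$ by at most a constant factor, so assume that all $\sigma_i\ge1$. Then
\[
\Phi^{(q)}(0)=\int y^q\phi(y)\,dy=\sum_ic_iP_q(b_i,\sigma_i),\qquad \phi=\sum_ic_if(\cdot|b_i,\sigma_i),
\]
where $P_q$ is a polynomial. The vectors $(P_q(b_i,\sigma_i))_{i\in[N]}$, $q\ge0$, generate a submodule of $\R[b_1,\sigma_1,\dots,b_N,\sigma_N]^N$. By Hilbert's basis theorem, those with $q\le J$ already generate it, for some $J\ge2N-2$. Since the parameters are bounded,
\begin{equation}\label{eq:noether}
|\Phi|_q\le C_q|\Phi|_J\qquad\text{for every }q.
\end{equation}

It remains to show that $|\Phi|_J\lesssim|\Phi|_{2N-2}$. Otherwise there is a sequence with $|\Phi_n|_J=1$ and $|\Phi_n|_{2N-2}\to0$. By \eqref{eq:noether} and a diagonal argument, we may assume that $\Lambda(U)=\lim_n\int U\phi_n$ exists for every polynomial $U$. The functional $\Lambda$ is nonzero and vanishes on polynomials of degree at most $2N-2$.

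The sign changes of $\phi_n$ determine a polynomial $V_n$, of degree at most $2N-2$ and with unit coefficient norm, such that $V_n\phi_n\ge0$. Along a subsequence, $V_n\to V\ne0$. For any polynomial $U$, the Cauchy--Schwarz inequality gives
\[
\Big(\int UV_n\phi_n\Big)^2\le\int V_n\phi_n\cdot\int U^2V_n\phi_n.
\]
The first factor tends to zero, and the second is bounded by \eqref{eq:noether}. So $\Lambda$ vanishes on all multiples of $V$. It also vanishes on all remainders modulo $V$. Hence $\Lambda=0$, a contradiction.

\textbf{Several variables, $z=z'=0$.} Apply the univariate case to $u\mapsto\Phi(ue)$ for every unit vector $e$. This bounds each homogeneous Taylor term of $\Phi$ on the unit sphere, and hence its coefficients, by a multiple of $|\Phi|_{2N-2}$.

\textbf{General points.} For bounded $z$, the function $\Phi(z+\cdot)$ is again a Gaussian sum with bounded exponents. Thus $|\Phi|_{q,z}\lesssim|\Phi|_{2N-2,z}$. In particular, the vector $D(z)=(\partial^\alpha\Phi(z))_{|\alpha|\le2N-2}$ satisfies $\|\nabla D\|\lesssim\|D\|$. Gr\"onwall's inequality on the segment from $z'$ to $z$ finishes the proof. \qed

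\subsection{Proof of Lemma~\ref{lem:split}}

By Lemma~\ref{lem:jet}, it suffices to treat $q=2N-2$. Suppose that $|\Phi^n|_q/|\Phi^n_I|_q\to0$ along a sequence. We may assume that $I$ is fixed and that every $Q_i^n$ converges. Group the indices according to their limits. Let $Q_\gamma$ be the distinct limits and $\Phi^n_\gamma$ the corresponding partial sums. The set $I$ is a union of groups. After normalization, therefore,
\[
\max_\gamma|\Phi_\gamma^n|_q=1,\qquad|\Phi^n|_q\to0.
\]

Choose $\delta_n\to0$ in $(0,1]$ such that every $Q_i^n$ is within $\varrho$-distance $\delta_n$ of its limit. Put $\Psi_\gamma^n=e^{-Q_\gamma}\Phi_\gamma^n$. The Gaussian sum $\Psi_\gamma^n(\cdot/\delta_n)$ has bounded exponents, so Lemma~\ref{lem:jet} gives, for each $\alpha$,
\[
|\partial^\alpha\Psi_\gamma^n(0)|\lesssim\delta_n^{|\alpha|-q}\,|\Psi_\gamma^n|_q\lesssim\delta_n^{|\alpha|-q}.
\]
Along a subsequence, the Taylor coefficients of $\Psi_\gamma^n$ thus converge to those of a polynomial $U_\gamma$ of degree at most $q$. By the normalization, not all $U_\gamma$ are zero.

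By Lemma~\ref{lem:jet}, every Taylor coefficient of $\Phi^n$ tends to zero. Hence $\sum_\gamma U_\gamma e^{Q_\gamma}=0$. Restrict this identity to a line through the origin on which the $Q_\gamma$ remain distinct and the nonzero $U_\gamma$ remain nonzero. One term dominates at infinity, which is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:transport}}

Write $\Phi=F_\mu-F_\nu=\sum_{i\in[N]}c_ie^{Q_i}$ and $\eps=|\Phi|_{2N-2}$. The masses of $\mu$ and $\nu$ differ by $|\Phi(0)|\le\eps$, so we may assume that $N_+,N_-\ge1$. For a nonempty proper subset $I\subset[N]$, put $c(I)=\sum_{i\in I}c_i$. We first bound $c(I)$ in terms of the gap between $I$ and its complement, and then construct the couplings. The multiscale argument of Step 1 is in the spirit of \cite{hk}, and the interpolation in Step 2 follows \cite{wy}.

\textbf{Step 1: Gaps in all coordinates.} We claim that, for any Gaussian sum with $N$ terms,
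\begin{equation}\label{eq:gap1}
\varrho(Q_i,Q_j)\ge\delta>0\ \text{ for all }i\in I,\ j\notin I
\quad\Longrightarrow\quad|c(I)|\lesssim\delta^{-(2N-2)}|\Phi|_{2N-2}.
\end{equation}
We use induction on $N$; for $N=1$ there is nothing to prove. Let $D$ be the $\varrho$-diameter of the exponents, so that $\delta\le D\lesssim1$. Put $\Psi(z)=(e^{-Q_1}\Phi)(z/D)$. Its exponents are bounded and have diameter one, and $|\Psi|_{2N-2}\lesssim D^{-(2N-2)}\eps$.

Any $N$ points of diameter one can be split into two nonempty parts at distance at least $1/N$. For either part $J$, Lemma~\ref{lem:split} gives $|\Psi_J|_{2N-2}\lesssim D^{-(2N-2)}\eps$. If $I\cap J$ is empty or equal to $J$, this bounds $|c(I\cap J)|$ directly. Otherwise, apply the induction hypothesis to $\Psi_J$ with gap $\delta/D\le1$. In all cases,
\[
|c(I\cap J)|\lesssim(D/\delta)^{2|J|-2}D^{-(2N-2)}\eps\le\delta^{-(2N-2)}\eps.
\]
Adding the two parts proves \eqref{eq:gap1}.

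\textbf{Step 2: Gaps in the slopes.} With $s_0$ as in \eqref{eq:local-exponents}, we claim that
\begin{equation}\label{eq:gap2}
\|(\beta_i-\beta_j,a_i-a_j)\|\ge\delta>0\ \text{ for all }i\in I,\ j\notin I
\quad\Longrightarrow\quad|c(I)|\lesssim\delta^{-s_0}\eps.
\end{equation}
Note that $\delta\lesssim1$. A union bound for a uniformly random direction provides a unit vector $e$ with
\[
|e^\top(\beta_i-\beta_j)|+|e^\top(a_i-a_j)|\gtrsim\delta\qquad(i\in I,\ j\notin I).
\]
Put $\lambda_i(t)=e^\top(\beta_i+ta_i)$. If $|A|+|A'|\ge1$ and $\eta<1/3$, the set $\{t\in[0,1]:|A+A't|\le\eta\}$ has length at most $6\eta$. Hence there is a set $E\subset[0,1]$ of length at least $1/2$ on which $|\lambda_i(t)-\lambda_j(t)|\gtrsim\delta$ for all $i\in I$ and $j\notin I$.

Fix $t\in E$ and consider the signed measure
\[
\zeta=\sum_ic_ie^{b_it+\sigma_it^2/2}\delta_{\lambda_i(t)}.
\]
Its $l$th moment is $\partial_u^l\Phi(ue,t)|_{u=0}$, which is $O(\eps)$ for each fixed $l$ by Lemma~\ref{lem:jet}. By mollifying an indicator, choose a smooth $\psi$ with $\psi(\lambda_i(t))=\mathbf 1\{i\in I\}$ and $\|\psi^{(l)}\|_\infty\lesssim\delta^{-l}$. Then $\int\psi\,d\zeta=\Phi_I(0,t)$. We bound this integral in two ways.

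First, interpolate $\psi$ at all the nodes $\lambda_i(t)$. By Newton's formula, the interpolating polynomial has degree at most $N-1$ and coefficients $O(\delta^{-(N-1)})$. Hence $|\Phi_I(0,t)|\lesssim\delta^{-(N-1)}\eps$.

Second, let $U$ be the Hermite interpolant of $\psi$ at the $N_-$ nodes with $c_j<0$, each taken twice, and put $V(\lambda)=\prod_{j:c_j<0}(\lambda-\lambda_j(t))^2$. The coefficients of $U$ are $O(\delta^{-(2N_--1)})$, and the remainder formula gives $|\psi-U|\le C\delta^{-2N_-}V$. Since $V$ vanishes at every negative atom,
\[
\Big|\int\psi\,d\zeta\Big|\le\Big|\int U\,d\zeta\Big|+C\delta^{-2N_-}\int V\,d\zeta\lesssim\delta^{-2N_-}\eps.
\]
The same argument applies with $N_+$ in place of $N_-$. Altogether, $\varphi(t)=\Phi_I(0,t)$ satisfies $\sup_E|\varphi|\lesssim\delta^{-s_0}\eps$.

Since $c(I)=\varphi(0)$, it remains to show that $|\varphi|_{2N-2}\lesssim\sup_E|\varphi|$, uniformly over univariate Gaussian sums $\varphi$ with $N$ terms and sets $E\subset[0,1]$ of length at least $1/2$. Otherwise there are $\varphi_n$ and $E_n$ with $|\varphi_n|_{2N-2}=1$ and $\sup_{E_n}|\varphi_n|\to0$. By Lemma~\ref{lem:jet} and the Arzel\`a--Ascoli theorem, a subsequence converges in $C^\infty[0,1]$ to a function $\varphi_\infty$ with $|\varphi_\infty|_{2N-2,t}>0$ for every $t$. The zeros of $\varphi_\infty$ have finite order, so there are finitely many. For small $\eta$, the set $\{|\varphi_\infty|\le\eta\}$ therefore has length less than $1/2$. But it contains $E_n$ for large $n$. This contradiction proves \eqref{eq:gap2}.

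\textbf{Step 3: From gaps to couplings.} Let $\mathsf d$ be a bounded pseudometric on $[N]$ and let $p\ge1$. Suppose that $|c(I)|\,\mathsf d(I,I^c)^p\lesssim\eps$ for every nonempty proper $I$. We show that $T_{\mathsf d^p}(\mu,\nu)\lesssim\eps$.

Add mass at most $\eps$ to one atom of the lighter measure, so that the masses agree. This preserves the hypothesis. Take a minimum spanning tree for $\mathsf d$. Removing an edge $e$ of length $l_e$ leaves two parts $I_e$ and $I_e^c$, and minimality gives $\mathsf d(I_e,I_e^c)=l_e$. On the tree with edge lengths $l_e^p$, the optimal cost of transport for the path metric is
\[
\sum_el_e^p\,|c(I_e)|\lesssim\eps.
\]
By H\"older's inequality, $\mathsf d^p$ is at most $N^{p-1}$ times this path metric. Deleting the part of the coupling that carries the added mass proves the claim.

Apply this with $\mathsf d=\varrho$ and $p=2r_0$, using \eqref{eq:gap1}. Apply it again with the distance between the pairs $(\beta_i,a_i)$ and $p=s_0$, using \eqref{eq:gap2}. This proves the lemma when $r_0\ge2$. When $r_0=1$, we have $\Phi=we^{Q}-w'e^{Q'}$ and there is only one coupling. The gradient of $e^{-Q'}\Phi$ at zero gives $w\|(\beta-\beta',b-b')\|\lesssim\eps$, which supplies the exponent $q_0=1$. \qed

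\subsection{Proof of Lemma~\ref{lem:match}}\label{app:match}

We construct two basic pairs and then add equally many atoms to both sides. Consider probability measures $P,P'$ with $\ell+1\ge3$ atoms in total, and let $\Phi_0(t)=\int e^{bt+\sigma t^2/2}d(P-P')$. Call the pair \emph{basic} if it has the following properties.
\begin{itemize}
\item[(B1)] $\Phi_0(t)=O(t^{2\ell})$.
\item[(B2)] The variance of $b$ differs under $P$ and $P'$.
\item[(B3)] The map from the atoms and unnormalized weights to the coefficients of $1,t,\dots,t^{2\ell-1}$ in $\Phi_0$ has surjective derivative.
\end{itemize}
By (B2), $P\ne P'$, so $\Phi_0\not\equiv0$. Lemma~\ref{lem:jet} then shows that the coefficient $c$ of $t^{2\ell}$ is nonzero.

\textbf{A basic pair with $\ell\ge2$ atoms against one.} We use Gauss--Hermite quadrature, as in \cite{wy,zz}. Let $P$ put the weights of the $\ell$-point rule for the standard normal law on the points $(u_i,0)$, where the $u_i$ are the nodes. Let $P'=\delta_{(0,1)}$. The rule is exact through degree $2\ell-1$, which gives (B1) and (B2). The derivative with respect to its weights and nodes is, up to nonzero scalings, a confluent Vandermonde matrix. This gives (B3).

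\textbf{A basic pair with two atoms against two.} Pairs of this kind appear in \cite{hp}, whose parametrization we use. Let $U$ be the centered two-point variable with variance $\alpha>0$ and third moment $\alpha\lambda$, so that $U^2=\lambda U+\alpha$. Let $(b,\sigma)=(\bar b+U,\bar\sigma+\gamma U)$. Then
\[
\log\E\,e^{bt+\sigma t^2/2}=\bar bt+\bar\sigma t^2/2+\log\E\,e^{U(t+\gamma t^2/2)}.
\]
The first five derivatives at zero are $K_1=\bar b$, $K_2=\bar\sigma+\alpha$ and
\begin{align*}
K_3&=\alpha(\lambda+3\gamma),\\
K_4&=\alpha(\lambda^2+6\lambda\gamma+3\gamma^2-2\alpha),\\
K_5&=\alpha(\lambda^3+10\lambda^2\gamma+15\lambda\gamma^2-8\alpha\lambda-20\alpha\gamma).
\end{align*}
For $u\ge0$, put $\gamma_u=(1+u^2/3)^{1/2}$. Define $P$ and $P'$ by
\[
(\bar b,\bar\sigma,\alpha,\lambda,\gamma)=(0,1,1,2u-3\gamma_u,\gamma_u)\qquad\text{and}\qquad(0,0,2,u,0).
\]
Both have $(K_1,K_2,K_3,K_4)=(0,2,2u,2u^2-8)$, and
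\[
K_5(P)-K_5(P')=\gamma_u(10u^2+22)-6u^3-20u.
\]
This is positive at $u=0$. It is negative for large $u$, because $10/\sqrt3<6$. Choose $u$ to be a root. Then (B1) holds with $\ell=3$, and the variances in (B2) are $1$ and $2$. At $\gamma=0$,
\[
\det\frac{\partial(K_3,K_4,K_5)}{\partial(\alpha,\lambda,\gamma)}=\alpha^2(\lambda^2+4\alpha)^2>0.
\]
Varying the mass and the five parameters of $P'$ therefore gives (B3).

\textbf{Adding $j$ atoms to each side.} If $M>m$, start from the first pair with $\ell=M-m+1$, and let $j=m-1$. If $M=m$, start from the second pair, and let $j=m-2$. In both cases $\ell+2j=M+m-1$. If $j=0$, we keep the basic pair, so suppose that $j\ge1$.

By (B3), there is a smooth family of atoms and positive weights, indexed by $z\in\R^{2\ell}$ near zero and equal to the basic pair at $z=0$, for which $\Phi_z(t)=\sum_{q<2\ell}z_qt^q+O(t^{2\ell})$. Set $z_q=\delta^{2\ell-q}p_q$ and
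\[
\Psi(t)=\delta^{-2\ell}\Phi_z(\delta t)+\sum_{i=1}^{2j}v_i\exp(y_it+i\,t^2).
\]
Each Taylor coefficient of $\Psi$ extends to a smooth function of $(\delta,p,v,y)$ across $\delta=0$. There the first term equals $\sum_{q<2\ell}p_qt^q+ct^{2\ell}$. We want the first $2\ell+4j$ coefficients of $\Psi$ to vanish, and we have $2\ell+4j$ unknowns $(p,v,y)$.

At $\delta=0$, take $y=0$ and solve the Vandermonde system
\[
\sum_{i=1}^{2j}v_i\,i^l=-c\,\ell!\,\mathbf 1\{l=\ell\},\qquad \ell\le l<\ell+2j.
\]
Then choose $p$ to cancel the coefficients of order less than $2\ell$. The nonzero vector $(v_i\,i^{\ell+1})_i$ annihilates all polynomials of degree at most $2j-2$ on $[2j]$. So it is a multiple of $\big((-1)^i\binom{2j-1}{i-1}\big)_i$, and exactly $j$ of the $v_i$ are positive and $j$ are negative.

The Jacobian in $(p,v,y)$ at this solution is block triangular. The block for $p$ is the identity. For $\ell\le l<\ell+2j$, the coefficient of $t^{2l}$ has derivative $i^l/l!$ in $v_i$, and that of $t^{2l+1}$ has derivative $v_i\,i^l/l!$ in $y_i$. Both of these blocks are invertible. The implicit function theorem gives a solution for every small $\delta>0$, with the same signs and with $y=O(\delta)$.

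Since $\Psi(0)=0$, the positive and negative terms of $\Psi$ have equal mass. Normalizing them gives probability measures with at most $M$ and $m$ atoms and with the required order of vanishing. The new atoms have normalized weight $O(\delta^{2\ell})$ and $b$-coordinate $O(\delta)$. Hence the two variances of $b$, divided by $\delta^2$, tend to those of the basic pair. They therefore differ for small $\delta$.

Finally, for every $j\ge0$, the coefficients of $t$ and $t^2$ show that $\operatorname{Var}(b)+\E\sigma$ is the same under the two measures. So the means of $\sigma$ differ as well. \qed

\subsection{Proof of Proposition~\ref{prop:density}}\label{app:density}

(a) For conditional densities $g,g'$ in the model, the Cauchy--Schwarz inequality gives
\[
\Big|\int y^q(g-g')\Big|\le2h(g,g')\Big(\int y^{2q}(g+g')\Big)^{1/2}\lesssim h(g,g').
\]
Multiply by the bounded variable $|X^\alpha|$ and take expectations.

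(b) Parametrize $\cO_k$ by the product of the closed simplex and $\Theta^k$. On the convex hull of this set, the denominator in \eqref{eq:model} is bounded below. The gradient of $g_G(y|x)$ in the parameters is therefore bounded by a fixed integrable function $K(y)$. Partition the parameter set into at most $n^{C_1}$ cells of diameter at most $n^{-2}$.

Suppose that a cell contains some $G$ with $\HH(G,G_*)>\eta$. Every density from that cell is at most $u=g_G+n^{-2}K$, and
\[
\E_{G_*}\sqrt{u/g_{G_*}}\le1-\eta^2+n^{-1}\Big(\int K\Big)^{1/2}.
\]
By Markov's inequality, the probability that $\prod_i(u/g_{G_*})(Y_i|X_i)\ge1$ is at most $\exp(C_2-n\eta^2)$. A union bound over the cells, with $\eta^2=C\log n/n$ and $C$ large, proves the claim.

(c) The vectors $(\E_G[X^\alpha Y^q])_{|\alpha|,q\le L}$, $G\in\mathcal G$, form a bounded set. Choose a finite $n^{-1/2}$-net of this set in the maximum norm. Let $\widetilde G_n\in\mathcal G$ correspond to the net point closest to the vector of empirical moments, with ties broken in a fixed order. If $e_n$ is the largest error of an empirical moment, then $\Delta_L(\widetilde G_n,G_*)\le2e_n+n^{-1/2}$. There are finitely many moments and their variances are uniformly bounded, so $\E e_n\lesssim n^{-1/2}$. \qed

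\end{document}
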